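# The exact asymptotic risk of tuning-free convex relaxation for completing random low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nuclear norm regularized completion of an $n\times n$ matrix of rank $r$ when the number $n^2p$ of observed entries is only a constant multiple of $nr$. We assume uniformly random singular vectors, Gaussian noise of variance $\sigma^2$, a bounded signal-to-noise ratio, and $\mathrm{polylog}(n)\le np=o(n)$. For the square-root estimator with $\lambda=c/\sqrt n$ and $c>2$, clipped entrywise at a large constant, the mean squared error converges to the root $m(c)$ of an explicit scalar equation. The same holds for clipped penalized least squares at every fixed normalized penalty level, with $c\ge2$ determined by that level. No penalty, even one chosen with knowledge of the true matrix, brings the error of penalized least squares asymptotically below $m(2)$. The tuning-free estimator therefore matches oracle tuning as $c\downarrow2$. The worst case of $m(2)$ over signal spectra is $6nr\sigma^2/(n^2p-6nr)$ above $6nr$ observations, and is infinite below.

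## 1 Introduction

In noisy matrix completion one observes $M_{ij}=L^\star_{ij}+E_{ij}$ on a random set $\Omega$ of about $n^2p$ entries, and estimates the rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$. Two standard convex programs are

$$\min_L\ \tfrac12\|\mathcal P_\Omega(L-M)\|_{\mathrm F}^2+\tau\|L\|_*,\tag{1}$$

$$\min_L\ \|\mathcal P_\Omega(L-M)\|_{\mathrm F}+\lambda\|L\|_*.\tag{2}$$

The usual choice of $\tau$ in (1) is proportional to the unknown noise level. Yang and Ma [YM22] showed that (2), called square-root MC, attains the optimal order of error for well-conditioned incoherent matrices when $\lambda$ is a large multiple of $1/\sqrt n$. Their theorem needs at least order $nr^2\log^3n$ observations and singular values far above the noise.

Their experiments suggest something stronger. With $\lambda=2/\sqrt n$, the error of (2) is very close to that of (1) tuned by an oracle who knows $L^\star$. Bounds with unspecified constants cannot explain this, so we ask:

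*What exactly is the error of these programs, and how much is lost by not tuning them, when observations are as scarce as the degrees of freedom?*

**Our contributions.** We answer both questions when $r/(np)$ tends to a constant. The model has random singular vectors, Gaussian noise, bounded signal-to-noise ratio, and $\mathrm{polylog}(n)\le np=o(n)$.

- Theorem 1 gives the limiting error of the clipped solutions of (1) and (2). It needs no bound on the condition number and no lower bound on the singular values.
- Theorem 2 shows that oracle tuning of (1) cannot beat the limit obtained from $\lambda=c/\sqrt n$ as $c\downarrow2$. The constant $2$ does not depend on the noise level, rank, spectrum or sample size.
- Corollary 1 locates the threshold for stability to noise at exactly $6nr$ observations.

Formulas of this kind are known for Gaussian measurements. Their proofs use Gaussian comparison or conditioning, which do not apply to sampled entries. We instead smooth the nuclear norm with a log-determinant barrier and show that all entries then respond equally to a new observation. The optimal value consequently solves a first-order differential equation in the sampling rate.

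**Notation.** Put $d=np$, $N=n^2p$ and $\mathrm{MSE}(L)=n^{-2}\|L-L^\star\|_{\mathrm F}^2$. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$, and $[L]_B$ clips each entry to $[-B,B]$. We write $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product. A position $e=(i,j)$ is identified with the matrix having a single $1$ there. Constants $C$ may depend on fixed parameters but not on $n$. "With high probability" means with probability tending to one.

## 2 Main results

Throughout, $n\to\infty$, and $\Omega$, $E$ and $L^\star$ are independent.

**Assumption 1.** Each entry is observed independently with probability $p$, where $p\to0$ and $np\ge\log^An$ for a sufficiently large absolute constant $A$.

**Assumption 2.** The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed.

**Assumption 3.** $L^\star=\sqrt{n/p}\;U\operatorname{diag}(x_1,\dots,x_r)V^\top$, where $U,V$ are independent and uniform among $n\times r$ matrices with orthonormal columns. The $x_k\in(0,K]$ are deterministic, with $K$ fixed. The measures $d^{-1}\sum_k\delta_{x_k}$ converge weakly to a measure $\nu$ of mass $\rho=\lim r/(np)\in(0,\infty)$.

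Under this scaling, entries of the signal and of the noise have the same order. For $c\ge2$ and $u\ge0$ define

$$\eta_c(u)=\Big(u+\frac1u-c\Big)_+\mathbf 1_{\{u>1\}},\qquad 
\varrho_c(u)=\begin{cases}u^2,&\eta_c(u)=0,\\ c^2+2-4c/u+3/u^2,&\eta_c(u)>0.\end{cases}$$

Let $m(c)$ be the unique nonnegative solution of

$$m=(\sigma^2+m)\int\varrho_c\Big(\frac{x}{\sqrt{\sigma^2+m}}\Big)\,d\nu(x).\tag{3}$$

With $v=v(c)=\sqrt{\sigma^2+m(c)}$, set

$$t(c)=\frac cv\Big(\sigma^2+\int\big(x-v\eta_c(x/v)\big)^2d\nu(x)\Big),\qquad t_0=t(2).$$

By Lemma 1 below, $m(c)$ is continuous and nondecreasing, and $t(c)$ increases strictly and continuously to infinity. Put $c_t=2$ for $0<t\le t_0$, and define $c_t$ by $t(c_t)=t$ for $t>t_0$.

We say that a program has *clipped risk* $m$ if, for every $\varepsilon>0$,

$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(\text{some solution }L\text{ has }|\mathrm{MSE}([L]_B)-m|>\varepsilon\big)=0.$$

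**Theorem 1.** Let Assumptions 1–3 hold.

(a) For each fixed $c>2$, program (2) with $\lambda=c/\sqrt n$ has clipped risk $m(c)$.

(b) For each fixed $t>0$, program (1) with $\tau=t\sqrt{np}$ has clipped risk $m(c_t)$.

**Theorem 2.** Let Assumptions 1–3 hold and fix $\varepsilon>0$. With high probability,

$$\mathrm{MSE}(L)\ge m(2)-\varepsilon$$

simultaneously for all $\tau>0$ and all solutions $L$ of (1). The bound also holds for every matrix of least nuclear norm that agrees with $M$ on $\Omega$.

**Corollary 1.** Fix $\rho$, $\sigma$ and $c\ge2$. The supremum of $m(c)$ over compactly supported $\nu$ of mass $\rho$ equals

$$\frac{(c^2+2)\rho\,\sigma^2}{1-(c^2+2)\rho}$$

if $(c^2+2)\rho<1$, and is infinite otherwise.

**The cost of not tuning.** Since $m(c)\downarrow m(2)$, clipped square-root MC with $c$ slightly above $2$ comes within any prescribed $\varepsilon$ of the oracle-tuned program (1). The best $\tau$ need not be unique. By Theorem 1(b), the clipped risk is constant on the whole range $0<t\le t_0$, so under sparse sampling a small fixed $t$ does no harm.

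**The threshold $6nr$.** If $\rho<1/6$, the error $m(2)$ is at most $6\rho\sigma^2/(1-6\rho)$ for every spectrum. If $\rho\ge1/6$, no tuning of (1) keeps the error within a fixed multiple of $\sigma^2$ over all spectra. Stability thus requires three observations per degree of freedom.

**Scope.** The clipping in Theorem 1 is used in the proof: we do not exclude very large errors on a vanishing fraction of the entries. Theorem 2 concerns unclipped solutions. Our regime complements that of [YM22], which allows deterministic singular vectors and arbitrarily small noise but needs many more observations.

## 3 Outline of the proof

Define

$$\mathrm{res}(L)=\frac{\|\mathcal P_\Omega(L-M)\|_{\mathrm F}}{\sqrt N},\qquad \mathrm{nuc}(L)=\frac{\|L\|_*}{n\sqrt d},\qquad J_t=\tfrac12\mathrm{res}^2+t\,\mathrm{nuc}.$$

Program (1) with $\tau=t\sqrt d$ minimizes $J_t$. Program (2) with $\lambda=c/\sqrt n$ minimizes $\mathrm{res}+c\,\mathrm{nuc}$. The two minima will converge to $F(t)$ and $S(c)$ respectively, where

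$$\psi(c,v)=\frac1{2v}\Big(v^2+\sigma^2+\int\big(x^2-v^2\eta_c(x/v)^2\big)d\nu\Big),$$

$$S(c)=\min_{v>0}\psi(c,v),\qquad F(t)=\max_{c\ge2}\Big\{\frac{tS(c)}c-\frac{t^2}{2c^2}\Big\}.$$

For fixed $t$, put $\beta_t=t/c_t$ and $k(\beta,v)=\frac\beta2(v+\sigma^2/v-\beta)$. For $a>0$ and $0<b\le t^2/4$, let $w=\sqrt b/a$ and

$$f_0(a,b)=\frac a2\int\big(x^2-w^2\eta_{t/\sqrt b}(x/w)^2\big)d\nu\ \ge0 .$$

Then

$$k(\beta,v)+f_0(\beta/v,\beta^2)=\beta\psi(t/\beta,v)-\beta^2/2.\tag{4}$$

Finally, for $\alpha\ge0$ let $F_\alpha(t)=\inf_{v>0}\{k(\beta_t,v)+f_0(\alpha+\beta_t/v,\beta_t^2)\}$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) Equation (3) has a unique nonnegative solution. It is continuous and nondecreasing in $c$, and is at most $\int x^2d\nu$.

(b) $S$ is continuously differentiable, and $t(c)=c\,(S(c)-cS'(c))$ increases strictly to infinity.

(c) The maximum defining $F(t)$ is attained only at $c_t$. The function $F$ is bounded and differentiable, with $F-tF'=\beta_t^2/2$ and $\partial_\sigma F=\sigma\beta_t/v(c_t)$.

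(d) $F(t)$ equals $\inf_{v>0}\sup_{0<\beta\le t/2}$ of (4). Also $F_0(t)=F(t)$, and $F_\alpha(t)=F(t)+\alpha\,m(c_t)/2+o(\alpha)$ as $\alpha\downarrow0$.

**Step 1: A smooth surrogate.** Fix $t>0$ and set

$$\tau=t\sqrt d,\qquad \mu=d^{0.9},\qquad a_0=d^{-0.6},\qquad \ell=\log^2n.$$

We replace the penalty by

$$R(L)=\max_{\|Y\|<\tau}\big\{\langle Y,L\rangle+\mu\log\det(I-Y^\top Y/\tau^2)\big\}\ \ge 0.$$

Taking $Y$ to be $(1-1/d)\tau$ times an orthogonal polar factor of $L$ gives

$$(1-1/d)\,\tau\|L\|_*-n\mu\log d\le R(L)\le\tau\|L\|_*,\tag{5}$$

and $n\mu\log d=o(N)$.

We also soften the mask. Write $\Omega=\{e:u_e\le p\}$ with $u_e$ i.i.d. uniform on $(0,1)$, and for $s\in[0,1]$ put $\theta_e=\min\{1,(sp/u_e)^\ell\}$. With $W$ an independent matrix of standard Gaussians, let

$$\Phi_{s,a,b}(L)=\frac12\sum_e\theta_e(M_e-L_e)^2+\frac{ap}2\|L-L^\star\|_{\mathrm F}^2-\sqrt{bp}\,\langle W,L-L^\star\rangle+R(L).$$

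Let $\mathcal H$ be its Hessian at its unique minimizer. Call $(s,a,b)$ *admissible* if $0<s\le1$, $a_0\le a\le C/a_0$ and $0\le b\le Ca/a_0$, for a fixed $C$.

Fix an entry $e$ and replace $\theta_e$ by a number $\vartheta\in[0,1]$. At the resulting minimizer put $z(\vartheta)=M_e-L_e$ and $\chi(\vartheta)=\langle e,\mathcal H^{-1}e\rangle$. All laws are invariant under row and column permutations, so the choice of $e$ is immaterial.

**Lemma 2.** The following hold uniformly over admissible parameters.

(a) There is a deterministic $\bar\chi\in(0,n]$ such that, with probability at least $1-2\exp(-\log^2n)$, for all $\vartheta\in[0,1]$,

$$z(\vartheta)=(1+o(1))\frac{z(0)}{1+\vartheta\bar\chi},\qquad \chi(\vartheta)=(1+o(1))\frac{\bar\chi}{1+\vartheta\bar\chi}.$$

(b) Always $\chi(\vartheta)\le n$ and $|z(\vartheta)|\le|z(0)|$. Moreover $\mathbb Ez(0)^8\le n^C$ and $\mathbb E(z(\theta_e)-z(0))^2=o(\mathbb Ez(0)^2)$.

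(c) $\mathbb EM_e^4\le C$. If $b=0$ and $a$ is bounded, then $\mathbb Ez(1)^4\le C$.

By (b), the exceptional event in (a) contributes less than any power of $1/n$ to the expectations used below.

**Step 2: The optimal value.** Let $\widetilde L$ be the minimizer of $\Phi_{1,a_0,0}$.

**Lemma 3.** Both $\min J_t$ and $J_t(\widetilde L)$ converge to $F(t)$ in $L^1$. For fixed $\alpha>0$,

$$\min\{J_t+\tfrac\alpha2\mathrm{MSE}\}\ge F_\alpha(t)-o_{\mathbb P}(1).$$

**Step 3: From the value to the error.** Derivatives of the value determine the error of the surrogate.

**Lemma 4.** For $L=\widetilde L$, and for any minimizer $L$ of $J_t$, we have $\mathrm{res}(L)\to\beta_t$ and $\mathrm{nuc}(L)\to F'(t)$ in probability. Also $\mathrm{MSE}(\widetilde L)\to m(c_t)$ in probability, and $\mathbb E\widetilde L_e^4\le C$. At the parameters $(1,a_0,0)$, $z(0)$ is bounded in $L^2$ and $z(1)-\gamma z(0)\to0$ in $L^2$, where $\gamma=\beta_t/v(c_t)>0$.

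The programs are not strongly convex, so closeness of values does not itself control the unobserved entries. The next lemma supplies that control.

**Lemma 5.** Consider (1) with $\tau=t\sqrt d$, or (2) with $\lambda=c/\sqrt n$, $c>2$ and $t=t(c)$. For every $\delta>0$, the probability that some solution $L$ has $|L_e-\widetilde L_e|>\delta$ tends to zero.

**Proof of Theorem 1.** By Lemma 5, for fixed $B$ the supremum over solutions of $\|[L]_B-[\widetilde L]_B\|_{\mathrm F}/n$ tends to zero in probability. By Lemma 4, $n^{-2}\mathbb E\|\widetilde L-[\widetilde L]_B\|_{\mathrm F}^2\le C/B^2$ and $\mathrm{MSE}(\widetilde L)\to m(c_t)$. The triangle and Markov inequalities give both claims. ∎

**Proof of Theorem 2.** Apply Lemma 3 with a small $\alpha$, and use Lemma 1(a),(d). For each $t>0$ this gives a $\delta>0$ such that, with high probability, for all $L$,

$$J_t(L)\le F(t)+\delta\quad\Longrightarrow\quad \mathrm{MSE}(L)\ge m(2)-\varepsilon/3.\tag{6}$$

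Let $L'$ be any solution at level $t'\ge0$, where $t'=0$ means an interpolant of least nuclear norm. The nuclear norm of $L'$ is nonincreasing in $t'$, and is at most that of any interpolant.

For $t\le t_0$ we have $\beta_t=t/2$ and $F(t)=tS(2)/2-t^2/8$. If $L$ minimizes $J_t$, the interpolant $L+\mathcal P_\Omega(M-L)$ has $\mathrm{nuc}$ at most $\mathrm{nuc}(L)+\mathrm{res}(L)$, which tends to $S(2)/2+t/4$. Letting $t\downarrow0$ gives, uniformly in $t'$,

$$\mathrm{nuc}(L')\le S(2)/2+o_{\mathbb P}(1).\tag{7}$$

*Small $t'$.* Optimality gives $\|\mathcal P_\Omega(M-L')\|\le t'\sqrt d$, hence $\mathrm{res}(L')\le t'$. Take $\widetilde L$ at level $t_0$, and put $L''=(L'+\widetilde L)/2$ and $t=t_0/2$. By (7) and Lemma 4,

$$J_t(L'')\le\frac{(t'+t)^2}8+t\Big(\frac{S(2)}2-\frac t4\Big)+o_{\mathbb P}(1)=F(t)+\frac{tt'}4+\frac{t'^2}8+o_{\mathbb P}(1).$$

So there is $t_1>0$ such that (6) applies to $L''$ for all $t'\le t_1$. Since $\mathrm{MSE}$ is convex and $\mathrm{MSE}(\widetilde L)\to m(2)$, we get $\mathrm{MSE}(L')\ge m(2)-\varepsilon$.

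*Large $t'$.* Duality of the spectral and nuclear norms gives

$$\mathrm{MSE}(L')\ge d^{-1}\sum_kx_k^2-2K\,\mathrm{nuc}(L').$$

For $t'>t_2$ we have $\mathrm{nuc}(L')\le F'(t_2)+o_{\mathbb P}(1)$, and $F'(t_2)\le F(t_2)/t_2$ is arbitrarily small for large $t_2$. Now use $m(2)\le\int x^2d\nu$.

*Intermediate $t'$.* By (7), with high probability $J_t(L')\le\min J_t+C|t-t'|$ for all $t,t'$. So (6) at level $t$ covers all $t'$ in a neighborhood of $t$. Finitely many such neighborhoods cover $[t_1,t_2]$. ∎

### 3.1 Proof of Lemma 2

**Smoothness.** Write $\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. The function $R$ is the convex conjugate of the barrier $R^*(Y)=-\mu\log\det(I+\mathcal D(Y)/\tau)$. With $\tilde h=(\tau I+\mathcal D(Y))^{-1/2}\mathcal D(h)(\tau I+\mathcal D(Y))^{-1/2}$,

$$D^2R^*[h,h]=\mu\|\tilde h\|_{\mathrm F}^2,\qquad D^3R^*[h_1,h_2,h_3]=-2\mu\operatorname{tr}(\tilde h_1\tilde h_2\tilde h_3).$$

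Since $\nabla R$ is the inverse map of $\nabla R^*$, the function $R$ is smooth and $D^3R[h_1,h_2,h_3]=-D^3R^*[g_1,g_2,g_3]$ with $g_i=(\nabla^2R)h_i$. As $\nabla^2R\preceq\mathcal H$, we obtain the self-concordance bound

$$|D^3R[h_1,h_2,h_3]|\le2\mu^{-1/2}\|h_1\|_{\mathcal H}\|h_2\|_{\mathcal H}\|h_3\|_{\mathcal H},\tag{8}$$

where $\|h\|_{\mathcal H}^2=\langle h,\mathcal Hh\rangle$.

Put $\Lambda=a_0^{-1/2}$, so that $\Lambda/\sqrt\mu=d^{-0.15}$. The function $R^*(Y)-\mu\|Y\|_{\mathrm F}^2/\tau^2$ is convex, so $\nabla^2R\preceq\tau^2I/(2\mu)$. Hence

$$1/\chi(\vartheta)\le\langle e,\mathcal He\rangle\le C\Lambda^2,\qquad \chi(\vartheta)\le1/(a_0p)\le n.\tag{9}$$

**Concentration.** Realize $U,V$ as the first $r$ columns of Haar matrices on $SO(n)$, equipped with $\sqrt n$ times the Frobenius metric. Call these two matrices, $E$ and $W$ the *data coordinates*. Call the exponential variables $-\log u_f$ the *weight coordinates*.

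Each factor satisfies a Poincaré inequality with a bounded constant [Mec19, BGL14], and so does the product. Consequently [AS94], for locally Lipschitz $g$ and $q\ge2$,

$$\|g-\mathbb Eg\|_{L^q}\le Cq\,\big\||\nabla g|\big\|_{L^q}.\tag{10}$$

The same holds in the data coordinates alone, conditionally on the weights.

Write $X\prec y$ if $\|X\|_{L^q}\le Cy(q+\log n)^{C_0}$ for all $q\ge2$, with $C_0$ absolute. This relation is preserved by sums, products, maxima of $n^2$ terms, and (10).

**Sensitivity of the minimizer.** Let

$$\Gamma=1+p^{-1/2}\max_i\|\operatorname{diag}(\theta_{i\cdot})^{1/2}V\|+p^{-1/2}\max_j\|\operatorname{diag}(\theta_{\cdot j})^{1/2}U\|,$$

computed with $\theta_e=1$. For a unit vector $x$, the norm $\|\operatorname{diag}(\theta_{i\cdot})^{1/2}Vx\|_2$ is a $1$-Lipschitz function of the uniform unit vector $Vx$. Its conditional mean is at most $(\sum_j\theta_{ij}/n)^{1/2}$. Since $\mathbb E\theta_f\le2p$ for $f\ne e$, we have $\sum_j\theta_{ij}\le C(d+y)$ with probability at least $1-\exp(-y)$. Concentration on the sphere, a net of size $5^r$, and $r+\log n\le Cd$ then give $\|\Gamma\|_{L^q}\le C\sqrt q$.

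An infinitesimal left rotation of unit length gives $\delta L^\star=GL^\star$ with $\|G\|_{\mathrm F}=n^{-1/2}$. Bounding it row by row, and treating right rotations column by column, shows that every unit perturbation of the data coordinates satisfies

$$\|\sqrt\theta\circ\delta M\|_{\mathrm F}+|\delta M_e|\le C\Gamma,\qquad \|\delta L^\star\|_{\mathrm F}\le C/\sqrt p.$$

Let $Z=M-L$. Differentiating the stationarity equation gives

$$\mathcal H\,\delta L=\theta\circ\delta M+ap\,\delta L^\star+\sqrt{bp}\,\delta W+\theta\circ Z\circ\delta\log\theta .$$

Since $\mathcal H\succeq\operatorname{diag}(\theta)+apI$, a unit perturbation of all coordinates has

$$\|\delta L\|_{\mathcal H}\le C\big(\Gamma+\sqrt a+\sqrt{b/a}\big)+\ell\max_f\sqrt{\theta_f}\,|Z_f|.\tag{11}$$

The first term is at most $C\Gamma\Lambda$. The second is absent when the weights are held fixed.

**Sign symmetry.** Given the weights, flipping the sign of one row or column of $L^\star$, $E$ and $W$ simultaneously preserves their law. It flips the same row or column of the minimizer, and conjugates $\mathcal H$ by that sign change. Any quantity that is odd under such a flip therefore has conditional mean zero.

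We now derive four estimates.

(i) The quantity $\sqrt{\theta_f}Z_f$ is odd. Its differential in the data coordinates is at most $C\Gamma+\|\delta L\|_{\mathcal H}$. By (10), $\max_f\sqrt{\theta_f}|Z_f|\prec\Lambda$, whether $\theta_e$ is random or fixed. Thus the whole right side of (11) is $\prec\Lambda$. The same argument with $q=4$, applied to $M_e$ and to $z(1)$, proves (c).

(ii) From now on take $\vartheta=0$, and write $\chi=\chi(0)$ and $h=\mathcal H^{-1}e$. For $f\ne e$ put $\omega_f=\sqrt{\theta_f}\,h_f/\sqrt\chi$. Since $\|h\|_{\mathcal H}^2=\chi$, we have $\sum_f\omega_f^2\le1$. Each $\omega_f$ is odd under flipping a row or column that contains exactly one of $e,f$. With the weights fixed,

$$\delta h_f=-D^3R[\mathcal H^{-1}f,h,\delta L],\qquad \delta\chi=-D^3R[h,h,\delta L].$$

Using (8) and $\theta_f\langle f,\mathcal H^{-1}f\rangle\le1$ gives $|\delta\omega_f|\le3\mu^{-1/2}\|\delta L\|_{\mathcal H}$. Hence $\max_f|\omega_f|\prec d^{-0.15}$.

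(iii) When the weights vary as well,

$$\delta\log\chi=-\sum_{f\ne e}\omega_f^2\,\delta\log\theta_f-D^3R[h,h,\delta L]/\chi .$$

This is at most $\ell\max_f|\omega_f|+2\mu^{-1/2}\|\delta L\|_{\mathcal H}$ in absolute value. With $\bar\chi=\exp(\mathbb E\log\chi)$, inequality (10) gives $\log(\chi/\bar\chi)\prec d^{-0.15}$.

(iv) Put $\zeta=z(0)/\sqrt{\mu\chi}$. With the weights fixed, $|\delta L_e|\le\sqrt\chi\,\|\delta L\|_{\mathcal H}$ and (8) give

$$|\delta\zeta|\le\mu^{-1/2}\big(|\delta M_e|/\sqrt\chi+(1+|\zeta|)\|\delta L\|_{\mathcal H}\big).$$

By (9), the odd quantity $\operatorname{arsinh}\zeta$ has gradient $\prec d^{-0.15}$. Hence $\operatorname{arsinh}\zeta\prec d^{-0.15}$.

Apply Markov's inequality with $q=\log^2n$ to (iii) and (iv). For $A$ large enough, $\chi/\bar\chi=1+o(1)$ and $\zeta=o(1)$ outside an event of probability at most $2\exp(-\log^2n)$.

**Restoring the entry.** Add the term $-yL_e$ to the objective with $\vartheta=0$, and let $l(y)$ be the $e$-th entry of the minimizer. Then $l'(y)=\langle e,\mathcal H^{-1}e\rangle$ at that minimizer, and (8) gives $|(l'(y)^{-1/2})'|\le\mu^{-1/2}$. So $l'(y)=(1+O(|\zeta|))\chi$ for $|y|\le2|z(0)|/\chi$.

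The minimizer with weight $\vartheta$ corresponds to the unique root of

$$y=\vartheta\big(z(0)-l(y)+l(0)\big).$$

On the good event this root lies between $0$ and $2z(0)/\chi$, because the difference of the two sides changes sign there. This gives the formula for $z(\vartheta)$. The Sherman–Morrison identity $\chi(\vartheta)=l'(y)/(1+\vartheta l'(y))$ completes (a).

For (b), note that $z'(\vartheta)=-\chi(\vartheta)z(\vartheta)$. Hence $|z(\vartheta)|\le|z(0)|$ and $|z(\vartheta)-z(0)|\le\min(1,n\vartheta)|z(0)|$. The weight $\theta_e$ is independent of $z(0)$, and

$$\mathbb P(\theta_e>n^{-2})\le pn^{2/\ell}\le2p\to0.\tag{12}$$

This gives the last claim of (b). Finally, strong convexity gives $ap\|L-L^\star\|_{\mathrm F}\le\|E\|_{\mathrm F}+\sqrt{bp}\|W\|_{\mathrm F}+\tau\sqrt n$, so $\mathbb Ez(0)^8\le n^C$. ∎

### 3.2 Proof of Lemma 3

Let $f(s,a,b)=N^{-1}\mathbb E\min\Phi_{s,a,b}$. We use two lemmas proved in Appendices B and C. The first evaluates $f$ when no entry is observed.

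**Lemma 6.** Let $(a_n,b_n)\to(a,b)$ with $a,b>0$. If $b<t^2/4$, then $f(0,a_n,b_n)\to f_0(a,b)$ and $\inf_{a'\ge a_0}f(0,a',b_n)\ge-o(1)$. If $b>t^2/4$, then $f(0,a_n,b_n)\to-\infty$.

**Lemma 7.** Any measurable choice of solution $L$ of (1) satisfies $\mathbb E\,\mathrm{MSE}(L)\le C\sqrt{d\log n}$.

**A differential equation.** The function $f$ is continuous, and is continuously differentiable for $s,a,b>0$. The envelope theorem and Gaussian integration by parts give

$$P:=\sigma^2+2\partial_af=\sigma^2+\mathbb E(L_e-L_e^\star)^2,\qquad Q:=1-2\partial_bf=1+\mathbb E\chi(\theta_e).$$

Changing variables from $u_e$ to $\vartheta=(sp/u_e)^\ell$ gives

$$\partial_sf=\frac12\int_{(sp)^\ell}^1\vartheta^{-1/\ell}\,\mathbb Ez(\vartheta)^2\,d\vartheta .$$

When $\vartheta=0$ the minimizer is independent of $E_e$, so $\mathbb Ez(0)^2=\sigma^2+\mathbb E(E_e-z(0))^2$. Lemma 2 and (12) then give $P=(1+o(1))\mathbb Ez(0)^2$ and $Q=(1+o(1))(1+\bar\chi)$.

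In the integral, $(sp)^\ell\le n^{-3}$ for large $n$. The range $\vartheta<n^{-3}$ contributes $O(n^{-3})\mathbb Ez(0)^2$, which is negligible because $\bar\chi\le n$. Elsewhere $\vartheta^{-1/\ell}=1+o(1)$. Since $\int_0^1(1+\vartheta\bar\chi)^{-2}d\vartheta=(1+\bar\chi)^{-1}$, there is $\varepsilon_n\to0$ such that, at all admissible points with $b>0$,

$$(1-\varepsilon_n)\frac P{2Q}\le\partial_sf\le(1+\varepsilon_n)\frac P{2Q}.\tag{13}$$

**Solving it.** Fix $\alpha\ge0$, put $\alpha_n=\alpha+a_0$, and let $s_n\le1$ tend to $1$. For $T\in(0,2)$ and $0\le s\le s_n$, set $h=T(s_n-s)$ and

$$\Xi(s,\beta,v)=h\,k(\beta,v)+f(s,\ \alpha_n+h\beta/v,\ h\beta^2).$$

Note that $\Xi(s_n,\beta,v)=f(s_n,\alpha_n,0)$. With $D=(v+P/v)/2\ge\sqrt P$,

$$\partial_v\Xi=\frac{h\beta}2\Big(1-\frac P{v^2}\Big),\qquad \partial_\beta\Xi=h(D-\beta Q),\qquad \partial_s\Xi=\partial_sf-T\Big(\beta D-\frac{\beta^2Q}2\Big).$$

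A minimum or maximum of $\Xi$ over a compact parameter interval is continuous in $s$ and locally Lipschitz on $(0,s_n)$. Its derivative equals $\partial_s\Xi$ at an optimizer for almost every $s$.

*Lower bound.* Fix $\beta\in(0,t/2)$, take $T=1-\varepsilon_n$, and minimize over $v$. Since $\sigma^2\le P\le n^C$, the minimizers lie in $[\sigma,n^C]$ and satisfy $v^2=P$. They give admissible points at which $D=\sqrt P$, so

$$\beta D-\beta^2Q/2\le P/(2Q).$$

By (13), $\min_v\Xi$ is nondecreasing in $s$. Hence $f(s_n,\alpha_n,0)\ge\min_{v\ge\sigma}\Xi(0,\beta,v)$.

Lemma 6 gives uniform convergence of $\Xi(0,\beta,v)$ on compact ranges of $v$. It also shows that large $v$ can be ignored, because $k(\beta,v)\to\infty$. The limiting infimum is continuous in $\beta\in(0,t/2]$, so letting $\beta\to\beta_t$ yields

$$\liminf f(s_n,\alpha_n,0)\ge F_\alpha(t).\tag{14}$$

*Upper bound.* Take $\alpha=0$, fix $v>0$, take $T=1+\varepsilon_n$, and maximize over $\beta\ge0$. The minimizer of $\Phi_{s,a_0,0}$ is independent of $W$, and comparison with $L^\star$ shows that its expected MSE is at most $C/a_0$. Using it as a test point gives

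$$\Xi(s,\beta,v)-\Xi(s,0,v)\le h\big(k(\beta,v)+C\beta/a_0\big).$$

So the maximizers satisfy $\beta\le C/a_0$ and give admissible points. They are positive, since $\partial_\beta\Xi>0$ near $\beta=0$. At a maximizer $\beta=D/Q$, and therefore

$$\beta D-\beta^2Q/2=D^2/(2Q)\ge P/(2Q).$$

By (13), $\max_\beta\Xi$ is nonincreasing in $s$. Hence $f(s_n,a_0,0)\le\max_\beta\Xi(0,\beta,v)$.

The function $\Xi(0,\cdot,v)$ is concave, because the objective defining its second term is affine in $\beta$. By Lemma 6 it converges to (4) on $(0,t/2)$ and to $-\infty$ beyond $t/2$. The limit extends continuously to $[0,t/2]$. Concavity gives uniform convergence on compact subintervals, and chords bound the function from above near both endpoints. So the limsup of the maxima is at most the supremum of (4). Taking the infimum over $v$, and using Lemma 1(d) and (14), gives

$$f(s_n,a_0,0)\to F(t).\tag{15}$$

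**Removing the smoothing.** Take $b=0$ and $a$ bounded. The differential of $\min\Phi$ is

$$\langle\theta\circ Z,\delta M\rangle-ap\langle L-L^\star,\delta L^\star\rangle+\tfrac12\sum_f\theta_fZ_f^2\,\delta\log\theta_f .$$

Here $\sum_f\theta_fZ_f^2+ap\|L-L^\star\|_{\mathrm F}^2\le2\Phi(L^\star)\prec N$. Estimate (i) and (10) give $\min\Phi-\mathbb E\min\Phi\prec\Lambda\sqrt N$. Thus $N^{-1}\min\Phi-f\to0$ in $L^1$.

At $s=1$ every observed entry has weight $1$, so (5) gives

$$\min J_t\le J_t(\widetilde L)\le(1+o(1))N^{-1}\min\Phi_{1,a_0,0}+o(1).$$

At $s_n=1-(\log n)^{-1/2}$ every unobserved entry has weight at most $\exp(-\log^{3/2}n)$. Evaluating $\Phi_{s_n,\alpha_n,0}$ at a minimizer $L$ of $J_t+\frac\alpha2\mathrm{MSE}$ gives

$$N^{-1}\min\Phi_{s_n,\alpha_n,0}\le\min\{J_t+\tfrac\alpha2\mathrm{MSE}\}+a_0\mathrm{MSE}(L)+\exp(-\log^{3/2}n)\,\|M-L\|_{\mathrm F}^2 .$$

The last two terms vanish in expectation. For $\alpha=0$ this follows from Lemma 7, and for $\alpha>0$ from $\frac\alpha2\mathrm{MSE}(L)\le J_t(L^\star)$. Together with (14) and (15), these two comparisons prove the lemma. ∎

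### 3.3 Proof of Lemma 4

Let $L$ minimize $J_t$. The value $\min J_t$ is concave in $t$, with supergradient $\mathrm{nuc}(L)$. With $E/\sigma$ held fixed, it is convex in $\sigma$, with derivative $\langle\mathcal P_\Omega(M-L),E\rangle/(N\sigma)$. Lemma 3 holds for every $t,\sigma>0$ and its limit is differentiable, so these derivatives converge. By Lemma 1(c),

$$\mathrm{nuc}(L)\to F'(t),\qquad \mathrm{res}(L)^2\to\beta_t^2,\qquad N^{-1}\langle\mathcal P_\Omega(M-L),E\rangle\to\gamma\sigma^2 .$$

The limits hold in probability, and also in mean because $J_t(L)\le J_t(L^\star)$ is bounded in $L^2$.

For every matrix $L'$,

$$J_t(L')-J_t(L)\ge\|\mathcal P_\Omega(L'-L)\|_{\mathrm F}^2/(2N).\tag{16}$$

By Lemma 3, $\mathbb E\|\mathcal P_\Omega(\widetilde L-L)\|_{\mathrm F}^2=o(N)$. Since also $J_t(\widetilde L)\to F(t)$, the three limits hold for $\widetilde L$. By permutation symmetry, the last two read

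$$\mathbb Ez(1)^2\to\beta_t^2,\qquad \mathbb E[z(1)E_e]\to\gamma\sigma^2 .$$

Lemma 2 gives $z(1)-z(0)/(1+\bar\chi)\to0$ in $L^2$, and $\mathbb E[z(0)E_e]=\sigma^2$ exactly. Therefore $1/(1+\bar\chi)\to\gamma$, and

$$\mathbb Ez(0)^2\to\beta_t^2/\gamma^2=\sigma^2+m(c_t).$$

By Lemma 2(b), $\mathbb E\,\mathrm{MSE}(\widetilde L)\to m(c_t)$. By (11), $\|\widetilde L-L^\star\|_{\mathrm F}$ has gradient $\prec\Lambda/\sqrt{a_0p}\le d^{0.3}\sqrt n$. Its standard deviation is thus $o(n)$, and $\mathrm{MSE}(\widetilde L)$ converges in probability.

Finally, Lemma 2(a),(c) and $\gamma>0$ give $\mathbb Ez(0)^4\le C$. Since $|\widetilde L_e|\le|M_e|+|z(0)|$, the fourth moment bound follows. ∎

### 3.4 Proof of Lemma 5

Let $L^\circ$ be the solution of least Frobenius norm, a choice that respects permutations. We first show that

$$\mathbb E\|\mathcal P_\Omega(L^\circ-\widetilde L)\|_{\mathrm F}^2=o(N).\tag{17}$$

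For (1), this was proved above. For (2), testing a minimizer of $J_{t(c)}$ and using Lemmas 1 and 4 gives $\min\{\mathrm{res}+c\,\mathrm{nuc}\}\le S(c)+o_{\mathbb P}(1)$.

Conversely, for each fixed $y>0$ we have $F(cy)\ge yS(c)-y^2/2$. By Lemma 3, uniformly in $L$,

$$\frac y2+\frac{\mathrm{res}(L)^2}{2y}+c\,\mathrm{nuc}(L)\ge S(c)-o_{\mathbb P}(1).$$

If $\mathrm{res}(L)\le S(c)$, choose $y\in[\mathrm{res}(L),\mathrm{res}(L)+\delta]$ from a fixed finite grid. The first two terms then sum to at most $\mathrm{res}(L)+\delta$. This proves $\min\{\mathrm{res}+c\,\mathrm{nuc}\}\to S(c)$ in probability for every $c>2$.

That minimum is concave in $c$, so $\mathrm{nuc}(L^\circ)\to S'(c)$ and $\mathrm{res}(L^\circ)\to t(c)/c$. Hence $J_t(L^\circ)\to F(t)$ at $t=t(c)$. Comparison with $L^\star$ gives uniform integrability, and (17) follows from (16).

**The unobserved entries.** Let $\mathcal F$ be generated by all the variables except $(u_e,E_e)$. Let $I$ be the set of values $L_e$ taken by solutions of the program with observation set $\Omega\setminus\{e\}$. Put $\tilde l=M_e-z(0)$. Both $I$ and $\tilde l$ are $\mathcal F$-measurable.

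Let $\varphi=M_e-L^\circ_e$ for the program with observation set $\Omega\cup\{e\}$. By symmetry, (17) says that $\mathbb E(\varphi-z(1))^2\to0$. With Lemma 4,

$$\varphi-\gamma(M_e-\tilde l)\to0\quad\text{in }L^2.\tag{18}$$

The optimal value with observation set $\Omega\cup\{e\}$ is a convex function of $M_e$. It is at least the optimal value without $e$, with equality for $M_e\in I$. So every point of $I$ minimizes this function. When $\varphi\ne0$, its derivative exists and has the sign of $\varphi$. Consequently $M_e<\sup I$ implies $\varphi\le0$.

Consider the $\mathcal F$-measurable event

$$\sup I>\tilde l+2\delta,\qquad |\tilde l-L_e^\star|\le B.$$

On this event, $M_e$ falls in $(\tilde l+\delta,\tilde l+2\delta)$ with conditional probability bounded below in terms of $\delta,B,\sigma$. When it does, $\varphi\le0$ while $\gamma(M_e-\tilde l)\ge\gamma\delta$. By (18), the event has vanishing probability.

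Since $\tilde l-L^\star_e=E_e-z(0)$ is bounded in $L^2$, we may let $B\to\infty$. The same argument applies to $\inf I$. Finally, $\mathbb P(e\in\Omega)\to0$, and $\widetilde L_e-\tilde l\to0$ in $L^2$ by Lemma 2(b). ∎

## 4 Prior art

**Matrix completion.** Convex relaxation was analyzed without noise in [CR09], and order-optimal sample sizes for exact recovery appear in [Har26, Y+26]. With noise, [CP10, KLT11, NW12, CCF+20] bound the error up to constants or larger factors. An exact constant is obtained in [CFMY19] for a de-biased estimator, with strong signals and far more than $nr^2$ observations. We know of no earlier exact risk formula for (1) or (2) under sparse entry sampling with $n^2p\asymp nr$.

**Tuning-free methods.** The square-root loss comes from [BCW11]. Its use in matrix completion is analyzed in [Klo14, LW24] under an entrywise constraint, and in [YM22] without one. Those results concern the order of the error.

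**Exact asymptotics.** For Gaussian measurements, the count $6nr$ appears in [CRPW12], and its link to matrix denoising in [DGM13]. Exact errors of penalized and square-root estimators under Gaussian designs are given in [OTH13, TAH18], and our scalar problem (4) has the form found there. The notion of a noise-sensitivity threshold is from [DMM11].

The function $\varrho_c$ is the risk of singular value soft thresholding, and the optimality of $c=2$ in denoising is due to Gavish and Donoho [GD14]. The limit (3) is therefore the one that Gaussian theory predicts. What is new is its proof for sampled entries.

**Techniques.** Adding one observation at a time follows the leave-one-out analysis of [EBB+13]. Identifying a limiting value through a Hamilton–Jacobi equation follows [Mou21]. Self-concordance is from [NN94]. Appendix B uses the method of [BN12], and the entrywise-square inequality in Appendix C goes back to [BJ14, CL19].

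## 5 Discussions

Under Assumptions 1–3, clipped square-root MC with $\lambda$ just above $2/\sqrt n$ is asymptotically as accurate as oracle-tuned least squares. Several questions remain open.

- *Clipping and the endpoint.* We expect Theorem 1 to hold without clipping, and part (a) to extend to $c\le2$ with limit $m(2)$. Neither is proved here.
- *Deterministic singular vectors.* Their randomness supplies the concentration, sign symmetry and exchangeability used in Section 3.1.
- *Zero noise.* We keep $K$ and $\sigma>0$ fixed as $n\to\infty$. Corollary 1 therefore does not establish exact recovery from $(6+\varepsilon)nr$ noiseless entries.

## Appendix A. Proofs of Lemma 1 and Corollary 1

Write $u=x/v$ and $\eta=\eta_c(u)$. Then $0\le\eta\le u$ and $\varrho_c(u)=(u-\eta)^2+2\eta/u$, so $\varrho_c$ is continuous. Where $\eta>0$ we have $u>1$ and

$$\partial_u\varrho_c=(4cu-6)/u^3>0,\qquad \partial_c\varrho_c=2c-4/u>0.$$

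Hence $\varrho_c(u)$ is nondecreasing in both variables. It is at most $u^2$, its value for large $c$, and it increases to $c^2+2$ as $u\to\infty$.

(a) Differentiation gives

$$\partial_v\psi=\tfrac12\Big(1-\frac{\sigma^2}{v^2}-\int\varrho_c(x/v)\,d\nu\Big).\tag{19}$$

This increases strictly from $-\infty$ to $1/2$. So $\psi$ is strictly convex in $v$, and its unique minimizer is the $v(c)$ defined by (3). The remaining claims follow from the properties of $\varrho_c$.

(b) The function $\psi$ is concave in $c$, so $S$ is concave. By the envelope theorem, $S'(c)=v\int\eta\,d\nu$ and $\partial_\sigma S=\sigma/v$ at $v=v(c)$. Using the vanishing of (19) and the identity $\eta(1/u-c)=\eta(\eta-u)$, we find

$$S-cS'=\frac{\sigma^2}v+v\int(u-\eta)^2d\nu=\frac{t(c)}c .$$

This is positive, and it is nondecreasing because $S$ is concave. Hence $t(c)$ increases strictly to infinity.

(c) The derivative in $c$ of the expression defining $F$ is $t\,(t-t(c))/c^3$. So $c_t$ is the unique maximizer, and the envelope theorem gives both derivative formulas. Also $F\le\sup_cS(c)^2/2<\infty$.

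(d) Expression (4) is convex in $v$ and concave in $\beta$, and it extends continuously by zero at $\beta=0$. Sion's minimax theorem exchanges the infimum and the supremum, and the result is $F(t)=F_0(t)$.

Comparing (4) with (19) gives $\partial_af_0(\beta_t/v,\beta_t^2)=\frac{v^2}2\int\varrho_{c_t}(x/v)\,d\nu$. This equals $m(c_t)/2$ at $v=v(c_t)$. For small $\alpha$ the minimizers defining $F_\alpha$ stay in a compact set, and the minimizer is unique at $\alpha=0$. The envelope theorem gives the stated expansion. ∎

For Corollary 1, equation (3) implies $m/(\sigma^2+m)\le(c^2+2)\rho$, which is the upper bound. For $\nu=\rho\delta_x$, the solution $m$ is nondecreasing in $x$. If it has a finite limit as $x\to\infty$, that limit satisfies $m/(\sigma^2+m)=(c^2+2)\rho$. This gives the stated value when $(c^2+2)\rho<1$, and is impossible otherwise. ∎

## Appendix B. Proof of Lemma 6

By (5), it suffices to treat the penalty $t_n\sqrt d\,\|L\|_*$ with $t_n\to t$ in place of $R$. The minimizer is then obtained by soft thresholding singular values. The normalized expected minimum equals

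$$\frac{a_n}{2d}\Big(\sum_kx_k^2-\mathbb E\sum_{j=1}^n\big(s_j(X)-t_n/a_n\big)_+^2\Big),\qquad X=U\operatorname{diag}(x)V^\top+\frac{\sqrt{b_n}}{a_n}\frac W{\sqrt n},\tag{20}$$

where $s_j(X)$ are the singular values of $X$. Put $w=\sqrt b/a$. We use the quarter-circle law for the singular values of $W/\sqrt n$, and the bound $\mathbb P(\|W\|>(2+\delta)\sqrt n)\le\exp(-n\delta^2/2)$. Note that $r=o(n)$.

If $b>t^2/4$, then $t/a<2w$. By interlacing, a positive fraction of the $n$ singular values of $X$ exceed $t/a$ by a fixed margin. Since $n/d\to\infty$, (20) tends to $-\infty$.

Suppose $b<t^2/4$. To count singular values above the bulk, rescale so that the coefficient of $W/\sqrt n$ is $1$. Fix $y>2$ and put

$$\mathcal W=\mathcal D(W/\sqrt n),\qquad O=\operatorname{diag}(U,V),\qquad G=O^\top(yI-\mathcal W)^{-1}O.$$

Condition on $W$ with $\|\mathcal W\|\le(2+y)/2$. For a fixed unit vector in $\mathbb R^{2r}$, the quadratic form of $G$ is an $O(1)$-Lipschitz function of two independent uniform unit vectors. Its mean is $\frac1{2n}\operatorname{tr}(yI-\mathcal W)^{-1}$, which tends to $g(y)=(y-\sqrt{y^2-4})/2$. Concentration on the sphere and a net of size $9^{2r}=\exp(o(n))$ give $\|G-g(y)I\|\to0$ in probability.

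By Sylvester's law of inertia, the number of singular values of $X$ above $y$ equals the number of eigenvalues of $G^{1/2}\mathcal D(\operatorname{diag}x)G^{1/2}$ above $1$. Those eigenvalues are $\pm g(y)x_k+o_{\mathbb P}(1)$, uniformly in $k$. Moreover, $g(y)x>1$ holds exactly when $x>1$ and $x+1/x>y$.

Undoing the scaling, for all but countably many $y>2w$,

$$d^{-1}\#\{j:s_j(X)>y\}\to\nu\{x>w:\ x+w^2/x>y\}$$

in probability. Outside an event of exponentially small probability, $\|X\|\le C$ and at most $r$ singular values exceed $t_n/a_n$. Integrating the count against $2(y-t_n/a_n)_+\,dy$ therefore shows that (20) converges to $f_0(a,b)$.

It remains to prove the uniform lower bound. On the event $\sqrt{b_np}\,\|W\|\le t_n\sqrt d$, the objective is at least $\sqrt{b_np}\langle W,L^\star\rangle$, whose expectation on that event is zero. The complementary event has exponentially small probability, and on it the objective is at least $-b_n\|W\|_{\mathrm F}^2/(2a_0)$. ∎

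## Appendix C. Proof of Lemma 7

Let $L=U_1\Sigma V_1^\top$ be a compact singular value decomposition of a solution. Let $g_i$ and $h_j$ be the rows of $U_1\Sigma^{1/2}$ and $V_1\Sigma^{1/2}$, so that $L_{ij}=\langle g_i,h_j\rangle$.

The residual $Y=\mathcal P_\Omega(M-L)$ satisfies $\|Y\|\le\tau$, $YV_1=\tau U_1$ and $Y^\top U_1=\tau V_1$. Hence

$$\tau\|g_i\|_2^2=\sum_jY_{ij}L_{ij}\le\tau\,\|(\mathcal P_\Omega L)_{i\cdot}\|_2 .$$

Thus $\sum_i\|g_i\|_2^4\le\|\mathcal P_\Omega L\|_{\mathrm F}^2$, and the same holds for the $h_j$. Since $L_{ij}^2=\langle g_i\otimes g_i,h_j\otimes h_j\rangle$, it follows that $\|L\circ L\|_*\le\|\mathcal P_\Omega L\|_{\mathrm F}^2$.

Let $\Pi=\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top$. Comparison with the zero matrix gives $\|\mathcal P_\Omega L\|_{\mathrm F}\le2\|\mathcal P_\Omega M\|_{\mathrm F}$, so

$$p\|L\|_{\mathrm F}^2=\|\mathcal P_\Omega L\|_{\mathrm F}^2-\langle\Pi,L\circ L\rangle\le4(1+\|\Pi\|)\,\|\mathcal P_\Omega M\|_{\mathrm F}^2 .$$

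The matrix Bernstein inequality gives $\mathbb E\|\Pi\|^2\le Cd\log n$, and Lemma 2(c) gives $\mathbb E\|\mathcal P_\Omega M\|_{\mathrm F}^4\le CN^2$. By Cauchy–Schwarz, $n^{-2}\mathbb E\|L\|_{\mathrm F}^2\le C\sqrt{d\log n}$. Since $\|L^\star\|_{\mathrm F}^2\le Cn^2$, the lemma follows. ∎
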